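# Extended Autoregressive Decoding is Universal with Seven Rules but Not with Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans, Dai and Zanini proved a language model computationally universal by checking that it reproduces a Lag system with 2027 rules over 262 symbols. We ask how small such a system can be when outputs are arbitrary strings, possibly empty, and a computation ends by reaching a halting context. We construct a universal Lag system with 7 rules, two symbols and context length 3, and another with 8 rules, three symbols and context length 2. The first has one long output, which stores the program, and the second has two. We then prove that halting is decidable for every Lag system with at most 4 rules. It follows that a universal system with $V$ symbols and context length $N$ exists if and only if $V\ge2$, $N\ge2$ and $(V,N)\ne(2,2)$. If exhausting the memory string also counts as halting, the same classification holds except that the pair $(2,2)$ remains open.

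## 1 Introduction

In extended autoregressive decoding, a window slides along a sequence, and the model's response to each window is appended to the end. Schuurmans et al. (2024) observed that deterministic decoding of this kind is a Lag system in the sense of Wang (1963). They built a universal Lag system with 2027 rules over 262 symbols, verified that a prompted language model follows every rule, and asked for more compact systems. The smallest published count we know of is 1857 rules over 249 symbols (Lewandowski et al., 2026).

We determine exactly which vocabulary sizes and context lengths permit universality, with halting signalled by a context. We also show that the least possible number of rules is 5, 6 or 7. The upper bound is attained by

$$000\to0,\quad 100\to1,\quad 101\to0,\quad 110\to W,\quad 001,\,010,\,011\to\varepsilon,$$

where $W$ is a fixed binary word, $\varepsilon$ is the empty word, and the context $111$ halts. The earlier systems output one or two symbols per rule, whereas ours rely on empty outputs and long outputs. The lower bound allows both.

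The argument proceeds in stages. After the definitions in Section 2, Section 3 shows that the rules above operate a ring of countdown timers, as does a second system over three symbols. Section 4 converts a Turing machine into a one-way automaton on a growing ring. Section 5 contains the main construction, in which states are stored as timing offsets and two timers evaluate an arbitrary transition table. Section 6 deduces universality. A machine step on $n$ tape cells costs $O(n)$ decoding steps, compared with order $n^3$ for a right move in Schuurmans et al. (2024). Section 7 proves decidability for four rules, and Section 8 assembles the classification.

## 2 Lag systems and decoding

A *Lag system* with alphabet $\Sigma$ and context length $N\ge1$ is a partial function $L:\Sigma^N\to\Sigma^*$. Each pair $c\to L(c)$ is a *rule*. The system acts on a memory string, whose first $N$ symbols form the *context*. One step appends the output for the context and deletes the first symbol.

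If the context has no rule, the system *halts*. For a language model, this corresponds to a response containing a halt token. The halt token and the token that ends a response are not counted in $\Sigma$.

If the memory has fewer than $N$ symbols, the system *stalls*. We distinguish stalling from halting, because the decoding algorithm of Schuurmans et al. (2024) halts only on a halt token. The classical definition of a Lag system treats both as termination, and Section 8 also covers that convention.

A Lag system is *universal* if there is a computable encoding of pairs (Turing machine, input) as strings such that the system halts exactly when the machine does.

For a word $u$, let $F(u)$ be the concatenation of the outputs of its successive length-$N$ factors. It is defined when all these factors have rules. If $|u|\ge N$ and $F(u)$ is defined, then $|u|-N+1$ steps turn the memory $u$ into its last $N-1$ symbols followed by $F(u)$.

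## 3 Timer rings

A *timer ring* is a cyclic sequence of timers, each with an integer *deadline*. Fix a *program* $\pi=(\pi_1,\dots,\pi_m)$ of integers, with $m\ge3$ and all $\pi_i\ge2$. When a timer with deadline $D$ *fires*, two things happen.

1. It *hits* its left neighbour, raising that neighbour's deadline by 1.
2. If $D$ is odd, it disappears. If $D$ is even, it is replaced by $m$ timers with deadlines $D+\pi_1,\dots,D+\pi_m$. We call these a *cell born at $D$*.

We give two Lag systems that operate such a ring. The system $L_{\rm bin}(\pi)$ consists of the seven rules in Section 1, with

$$W=0\;10^{\pi_1-2}\cdots10^{\pi_m-2}.$$

The system $L_{\rm ter}(\pi)$ has context length 2, halts on $21$, and has the eight rules

$$00\to0,\quad 01\to\varepsilon,\quad 02\to\varepsilon,\quad 10\to2,\quad 20\to1,\quad 22\to0,$$

$$11\to0\;20^{\pi_1-1}\cdots20^{\pi_m-1},$$

$$12\to0\;20^{\pi_1-1}\cdots20^{\pi_{m-2}-1}\;10^{\pi_{m-1}-2}\;10^{\pi_m-2}.$$

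Both work in passes $k=0,1,\dots$. In the binary system, the *$k$-block* of a timer with deadline $D$ is $10^{D-2k}$. In the ternary system it is $10^{D-k}$ for even $k$ and $20^{D-k}$ for odd $k$. All exponents must be nonnegative.

The memory *represents* a ring in pass $k$ if it lists the timers in cyclic order, first one or more as $k$-blocks and then the rest as $(k+1)$-blocks. The *seam* is the point of the ring just after the last $k$-block. A *visit* is the sequence of steps that deletes the first block. The first timer is *due* if $D\in\{2k,2k+1\}$ in the binary system, or $D=k$ in the ternary system.

**Lemma 1.** *Suppose the memory represents a ring of at least three timers. A visit to a timer that is not due leaves a representation of the same ring. A visit to a due timer either halts or leaves a representation of the ring after that timer fires.*

*The seam keeps its place, except when the timer just before it is replaced by a cell. It then follows timer $m$ of that cell in the binary system, and timer $m-2$ in the ternary system.*

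*When a timer with deadline $D$ is due, the following hold.*

- *(a) Every deadline is at least $D-1$.*
- *(b) Its left neighbour has deadline greater than $D$, unless the seam separates them.*
- *(c) The binary system halts only if $D$ is even and the right neighbour has deadline at most $D+2$. It does halt if $D$ is even and that deadline equals $D$.*
- *(d) The ternary system halts exactly when $D$ is odd and the seam immediately follows the timer.*

*Proof.* At least two symbols follow the first block, so the visit does not stall.

In the binary system, visiting $10^j$ appends $10^{j-2}$ if $j\ge2$, and appends $0$ if $j=1$. If $j=0$ it appends $W$, unless the next block is also $1$, in which case it halts.

In the ternary system, visiting a block with $j\ge1$ zeros appends the other nonzero symbol followed by $0^{j-1}$. If $j=0$ and $k$ is even, the context is $12$ when the seam follows and $11$ otherwise. If $j=0$ and $k$ is odd, it is $21$ when the seam follows and $22$ otherwise.

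Thus a timer that is not due is reproduced as a $(k+1)$-block. For a due timer, the leading $0$ of the output lengthens the last block in memory, which belongs to the left neighbour. Any further output lists the new cell as $(k+1)$-blocks. The one exception is rule $12$, which ends pass $k$ and writes the last two timers as $(k+2)$-blocks. This proves the statements about the ring and the seam, as well as (c) and (d).

Statement (a) holds because exponents are nonnegative. For (b), the last block in memory is a $(k+1)$-block unless the seam follows it. ∎

Every pass is finite, so timers keep becoming due until the system halts. We use (a) repeatedly in the following form: a timer cannot be due while another timer has a deadline smaller by 2 or more.

## 4 Ring automata

Hits travel only to the left, so we first put Turing machines in a form where information does the same.

A *ring automaton* has a finite state set $Q$, in which some states are *flagged*, and two distinct unflagged states $\sigma$ and $\beta$. Its transition table gives $\delta(p,q)\in Q\cup\{\mathrm{halt}\}$ for all $p\ne q$, subject to three conditions:

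- $\delta(p,q)=\mathrm{halt}$ only if $p$ is flagged;
- a state $\delta(p,q)$ is flagged exactly when $p$ is;
- $\delta(\sigma,q)\notin\{\sigma,\beta\}$.

A *configuration* is a cyclic sequence of at least two states, with adjacent states distinct and exactly one entry flagged. In one step, all entries are updated simultaneously. An entry $p\ne\sigma$ with right neighbour $q$ becomes $\delta(p,q)$. An entry $\sigma$ becomes the two entries $\beta,\ \delta(\sigma,q)$. The automaton halts if any transition is $\mathrm{halt}$.

Our Turing machines have one tape, unbounded to the right, and never move off its left end. Inputs are nonempty and may be padded with blanks.

**Lemma 2.** *For every Turing machine $T$ there is a ring automaton, of size polynomial in that of $T$, that simulates $T$. Its runs on encoded inputs consist of configurations, and they halt exactly when $T$ does. If $T$ halts after $t$ steps using $n$ tape cells, including the input, then the automaton uses $O(t+n)$ steps and at most $n+1$ entries.*

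*Proof.* A *tape item* records a tape symbol, the parity of its position, and the state of $T$ if the head is there. There are three further items: an end marker $\#$, a fresh blank $\nu$, and $\sigma$, which abbreviates the two items $\nu\,\#$. A state consists of a flag bit and either one item or a pair of items. The special states are the unflagged item $\sigma$ and the unflagged pair $\beta=(\nu,\#)$. Initially the ring holds the tape items followed by a flagged $\#$.

The automaton works in rounds of two steps. In the first step, an item $c$ with right neighbour $c'$ becomes $(c,c')$, where a neighbour $\sigma$ is read as $\nu$. The item $\sigma$ itself becomes $(\nu,\#),(\#,c')$. In the second step, an entry $(c,c')$ with right neighbour $(c',c'')$ becomes the successor of $c'$, determined as follows.

- The item $\nu$ is treated as a blank tape item whose parity is opposite to that of its left neighbour.
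- Tape items are updated by one step of $T$. A head that has halted, or that would move onto $\#$, waits and changes nothing.
- The marker $\#$ becomes $\sigma$ if a head is waiting to move onto it and the entry computing the successor is unflagged. Otherwise it remains $\#$.

A flagged entry holding a single item with a halted head has the transition $\mathrm{halt}$. Unused transitions are defined arbitrarily within the three conditions.

Adjacent tape items have different parities, and each other item occurs at most once. Hence adjacent states are always distinct. Each round shifts the items one entry to the left, while the flag stays in place. The flag therefore delays an extension of the tape by at most one round, and each step of $T$ takes at most three rounds. A halted head reaches the flag within $n+1$ rounds. ∎

## 5 Simulating a ring automaton with timers

Every cell is a copy of the same program, so we store its state in its birth time. Each cell sends a fixed pattern of hits to its left neighbour. The number that arrive before a given timer fires depends on the difference between the two birth times. We choose the pattern so that this dependence evaluates $\delta$.

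### 5.1 The program

Write $Q=\{\sigma,q_0,\dots,q_r\}$ with $q_0=\beta$, and put

$$a_i=i+(2r+1)i^2,\quad M=|Q|(|Q|-1),\quad K=20M,\quad H=K(a_r+1),\quad B=3H.$$

Assign *heights* $h(\sigma)=0$ and $h(q_i)=H+Ka_i$. All heights are multiples of $K$, and $H\le h(q_i)<2H$.

For $p\ne q$, the *offset* $h(p)-h(q)$ determines $(p,q)$. Indeed, offsets involving $\sigma$ are exactly those of absolute value at least $H$, and these are distinct. For the others, $a_i-a_j$ determines $i-j$ by reduction modulo $2r+1$, and then determines $i^2-j^2$ and $i+j$.

A step of the automaton will advance deadlines by $40B$. Define the *target* of a pair $p\ne q$ by

$$
e(p,q)=\begin{cases}
40B+h(\delta(p,q))-h(q)&\text{if }\delta(p,q)\in Q,\\
40B+H+h(p)-h(q)&\text{for a halting pair in the binary system},\\
39B+1&\text{for a halting pair in the ternary system}.
\end{cases}
$$

Targets lie in $[39B,41B]$, distinct targets differ by at least $K$, and the largest is even. List the offsets as $d_1<\dots<d_M$ and the distinct targets as $e_1<\dots<e_R$. Let $e_{\rho(l)}$ be the target of the pair with offset $d_l$, and set

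$$w_l=d_l-d_1+10\bigl(\rho(1)-\rho(l)\bigr).$$

These numbers are even. Since $d_{l+1}-d_l\ge20M$ and $R\le M$, we have $0=w_1<\dots<w_M\le2B$.

The program begins with timers called *pulses*, grouped into *bursts* of equal deadlines.

- In the first series, for $i=1,\dots,M-1$, burst $i$ consists of $w_{i+1}-w_i$ copies of $20B+d_i+w_i+5$.
- In the second series, for $i=1,\dots,R-1$, burst $i$ consists of $e_{i+1}-e_i-10$ copies of the odd number in $\{e_i+4,e_i+5\}$.

The pulse values are odd and nondecreasing. The first series lies in $[19B,23B]$ and the second in $[39B,41B+5]$. Five more timers complete the program, in this order:

| Timer | Program entry | Purpose |
|---|---|---|
| guard | $42B$ | shields the pulses from hits |
| twin | $40B+H$ | creates the extra cell for $\sigma$ |
| selector | $S=e_1-d_M+10(\rho(M)-1)-1$ | creates the next cell |
| gate | $20B$ | measures the offset |
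| absorber | $10B$ | collects unused hits |

Note that $38B\le S\le41B$.

A cell is *ready* if its absorber has disappeared, its gate has received one hit, and it is otherwise as it was born. A ring *encodes* the configuration $p_1,\dots,p_n$ *in generation $g$* if it consists of ready cells born at $40Bg+h(p_1),\dots,40Bg+h(p_n)$. We also require the seam to lie between two cells in the binary system, and just after the selector of the flagged cell in the ternary system.

### 5.2 One step of the automaton

**Lemma 3.** *Suppose the ring encodes a configuration in generation $g$. If the automaton halts on this configuration, so does the Lag system. If the automaton moves to another configuration, the Lag system reaches its encoding in generation $g+1$ without halting.*

*Proof.* Subtract the even number $40Bg$ from all deadlines. Claims 1 to 4 describe the firings for as long as the system has not halted, and Claim 5 determines when it halts.

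***Claim 1.*** *The pulses of a cell fire from left to right, with their original deadlines, before its guard fires.*

Consider the first time that a pulse or guard is due while a pulse of the same cell remains immediately to its left. That pulse has received no hit, so its deadline is no larger. The seam does not separate them, which contradicts Lemma 1(b).

Consequently, until its guard fires, the only hits that leave a cell are those of its pulses. Each lands on the nearest remaining timer to the left of the cell.

***Claim 2.*** *The selector of a cell in state $p$, with right neighbour in state $q$, has final deadline $h(q)+e(p,q)$.*

Within this claim, measure deadlines relative to $h(q)$. Let $h(p)-h(q)=d_l$ and $j=\rho(l)$.

After receiving the first $i-1$ bursts of the neighbour's first series, the gate has deadline $20B+d_l+w_i+1$. For $i<l$, this exceeds the deadline of burst $i$ by at least $K-4$, so the gate receives that burst too. For $i=l<M$, it is 4 less than the deadline of burst $i$. The gate therefore receives exactly $w_l$ hits. It fires before the second series, with an odd deadline, and disappears.

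The selector's deadline is at least $37B$, so it outlasts the first series. It receives the gate's hit and the remaining $w_M-w_l$ pulses of that series. Its deadline becomes

$$d_l+S+1+w_M-w_l=e_1+10(j-1).$$

After it also receives the first $i-1$ bursts of the second series, its deadline is $e_i+10(j-i)$. For $i<j$, this exceeds the deadline of burst $i$ by at least 5, so the selector receives that burst too. For $i=j$, it is at least 4 less than the deadline of the neighbour's next pulse or guard. The final deadline is therefore $e_j$.

In Claims 3 and 4, assume that no transition is $\mathrm{halt}$.

***Claim 3.*** *The new cells are born at the times required for generation $g+1$, and every old timer is removed.*

Let $p'=\delta(p,q)$. By Claim 2, the selector fires with the even deadline $40B+h(p')$ and creates the required cell. The twin initially has the even deadline $40B+H+h(p)$.

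If $p\ne\sigma$, then $H+h(p)\ge2H\ge h(p')+K$. The selector fires first and hits the twin, which later fires with an odd deadline and disappears.

If $p=\sigma$, then $h(p')\ge H+K$ because $p'\notin\{\sigma,\beta\}$. The twin fires first. It creates a cell born at $40B+H=40B+h(\beta)$, immediately to the left of the selector.

In both cases the twin hits the guard. The guard's right neighbour is then a new pulse with deadline at least $59B$, so the guard receives no other hit. It fires with the odd deadline $42B+h(p)+1$, after all old selectors and twins, and disappears.

***Claim 4.*** *All new cells become ready before any new timer other than an absorber is due.*

New timers have deadlines at least $50B$, so they outlast all old timers. The absorber of a cell created by a twin receives exactly one hit, from the old selector on its right.

Now consider a cell created by a selector with target $e_j$. Its absorber receives the remaining pulses of the old right neighbour, followed by the hit of that neighbour's guard. The total is

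$$e_R-e_j-10(R-j)+1,$$

which is odd and at most $2B+1$.

Every absorber thus fires with an odd deadline of at most $53B$, hits its gate, and disappears. All other new timers have deadlines at least $59B$, and they receive no other hits in this period. By Lemma 1, the seam ends in the required place.

***Claim 5.*** *The system halts during this generation exactly when some transition is $\mathrm{halt}$.*

In the ternary system, the timer just before the seam is the selector of the flagged cell. Its final deadline is odd exactly when its transition is $\mathrm{halt}$. The claim follows from Lemma 1(d).

In the binary system, suppose first that no transition is $\mathrm{halt}$. The timers that become due with an even deadline $D$ are the selectors and the twins of cells in state $\sigma$. By the proof of Claim 2, the right neighbour of such a selector has deadline at least $D+4$.

The right neighbour of such a twin is a selector. If that selector has its final deadline, this is at least $D+K$. Otherwise it still awaits a pulse. That pulse has deadline at least $D-1$ by Lemma 1(a), and the selector's deadline is larger by at least 5. In all these cases Lemma 1(c) rules out halting.

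Suppose instead that $\delta(p,q)=\mathrm{halt}$. The selector's final deadline is then $D=40B+H+h(p)$, which equals the twin's deadline. All pulses it receives have deadlines at most $D-K+5$, so they fire before the twin is due. By Lemma 1(b), the twin is due before the selector. The system then halts by Lemma 1(c). ∎

## 6 Universal Lag systems

**Theorem 4.** *For every Turing machine $T$, one can construct*

- *a Lag system with 2 symbols, context length 3 and 7 rules, and*
- *a Lag system with 3 symbols, context length 2 and 8 rules,*

*each of which simulates $T$. Their outputs may be empty and have length polynomial in the size of $T$. On encoded inputs they never stall, and they halt exactly when $T$ halts. If $T$ halts after $t$ steps using $n$ tape cells, including the input, they halt within $O(n(t+n))$ steps, with a constant depending on $T$. When $T$ is universal, both systems are universal.*

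*Proof.* Take the automaton of Lemma 2 and the corresponding programs of Section 5.1. Encode the initial configuration in generation 0, and list the timers as 0-blocks starting just after the seam. The ring always has at least three timers. By Lemmas 1 and 3, the Lag system follows the automaton, never stalls, and halts exactly when it does.

The program length $m$ and the number $B$ are polynomial in $|Q|$, and every program entry is $O(B)$. This bounds the outputs. A generation takes $O(B)$ passes. During it, there are at most $3m(n+1)$ timers, each with a block of length $O(B)$. Each generation therefore takes $O(n)$ steps. ∎

The encoding is simple. Apart from a fixed prefix and suffix, it replaces each tape item by a fixed word. Each later configuration of $T$ can be read from the offsets between cells.

The time bound is quadratic when $t=O(n)$. This cannot be improved in general for encodings that are periodic on unary inputs, however many rules or symbols are used.

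**Proposition 5.** *Let $n\ge N$. If a Lag system with context length $N$ halts on exactly one of $uv^nw$ and $uv^{n+1}w$, then that run takes at least $(n-N)^2/(2N)$ steps.*

*Proof.* Suppose $v\ne\varepsilon$ and $j\ge N+1$. The set of contexts in $uv^jw$ is independent of $j$. If they all have rules and $z$ is the prefix of $v^N$ of length $N-1$, then

$$F(uv^jw)=F(uz)\,F(vz)^{j-N}\,F(v^Nw).$$

Processing these contexts takes at least $j-N$ steps. It leaves a memory $u'v'^{\,j-N}w'$, where $u',v',w'$ are independent of $j$.

Apply this repeatedly to both runs while the smaller exponent is at least $N+1$. The repeated word is never empty, since the two memories would then coincide. No context lacks a rule, since both runs would then halt. The number of steps is thus at least $\sum_{i\ge1}\max(n-iN,0)\ge(n-N)^2/(2N)$. ∎

For example, a machine that halts exactly when its unary input has length divisible by 4 needs only linear time to do so. Its simulation needs quadratic time under any encoding that maps the inputs of even length to successive words $uv^nw$, as ours does.

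## 7 Four rules are not enough

We now show that every nonhalting run of a system with at most four rules has a finite certificate. In this section, a step leaves a stalled memory unchanged.

### 7.1 Traps

A regular language $\mathcal R$ is a *trap with bound $b$* if, from every memory in $\mathcal R$, the system returns to $\mathcal R$ within 1 to $b$ steps without halting. A run that enters a trap never halts.

The strings that move into $\mathcal R$ in one step form the regular language

$$\mathrm{Pre}(\mathcal R)=(\mathcal R\cap\Sigma^{<N})\ \cup\bigcup_{c\to y}\bigl(c\Sigma^*\cap\Sigma\,\{u:uy\in\mathcal R\}\bigr).$$

The trap condition is $\mathcal R\subseteq\bigcup_{i=1}^b\mathrm{Pre}^i(\mathcal R)$, which can be checked effectively.

**Lemma 6.** *Let $g:A^*\to\Sigma^*$ and $\theta:A^*\to A^*$ be nonerasing morphisms on a finite alphabet $A$, and let $z\in\Sigma^{N-1}$ and $v\in\Sigma^*$. Suppose that, for each $c\in A$, the word $zg(c)$ ends with $z$, the word $F(zg(c))$ is defined, and*

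$$F(zg(c))\,v=v\,g(\theta(c)).$$

*Then $\mathcal R=\{u: uv=zg(U)\text{ for some }U\in A^*,\ |U|>|v|\}$ is a trap, and no run from it stalls.*

*Proof.* The language is regular. Let $uv=zg(cU')$ with $|U'|\ge|v|$. Then $u$ begins with $zg(c)$. After $|g(c)|$ steps the memory is $u'F(zg(c))$, where $u'v=zg(U')$. It belongs to $\mathcal R$ because

$$u'F(zg(c))\,v=u'v\,g(\theta(c))=z\,g(U'\theta(c)).\qquad∎$$

### 7.2 Every nonhalting run enters a trap

**Theorem 7.** *There is an algorithm that, given a Lag system with at most four rules and an initial string, decides whether the run reaches a halting context. The alphabet, context length and output lengths are unrestricted.*

*Proof.* Run the system while enumerating traps and testing whether any memory seen so far belongs to one. It suffices to show that every nonhalting run enters a trap.

If a memory repeats, the resulting cycle is a finite trap. We may therefore assume that the memory length tends to infinity. Let $s$ be the infinite word consisting of the initial string $u_0$ followed by all outputs, so that $s=u_0F(s)$. If $N=1$, the strings over the letters of $s$ form a trap. Assume from now on that $N\ge2$.

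A word is *recurrent* if it occurs infinitely often in $s$. It is *special* if it has at least two recurrent extensions by one letter on the right. Suffixes of special words are special. A statement about *late* positions means one that holds for all sufficiently large positions.

Define

$$\psi(i)=|u_0|+|F(s_1\cdots s_i)|.$$

Once the contexts in $s_1\cdots s_i$ have been processed, the memory is $s_{i-N+2}\cdots s_{\psi(i)}$.

***Eventually periodic words.*** Suppose $s$ ends in $\gamma^\omega$, with $\gamma$ primitive. Cut this tail into copies of $\gamma$, and let $z$ be the $N-1$ letters before a late cut $i$. The text after $\psi(i)$ is $F(z\gamma)^\omega$. Hence $|F(z\gamma)|=j|\gamma|$ for some $j\ge1$. If $v$ is the text from $\psi(i)$ to the next cut, then $F(z\gamma)v=v\gamma^j$. Lemma 6 applies with $|A|=1$, and the memory at a late cut lies in its trap.

***Cuts and blocks.*** Now suppose $s$ is not eventually periodic. Let $C(m)$ count its recurrent words of length $m$. There is a special word of every length, since otherwise each late letter would be determined by a bounded number of preceding letters. Every context in $s$ has a rule, so

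$$2\le C(1)<\dots<C(N)\le4.$$

Call $m\ge1$ *simple* if $C(l+1)=C(l)+1$ for $1\le l\le m$. Then $N-1$ is simple unless $N=2$, $C(1)=2$ and $C(2)=4$. In that exceptional case the four contexts are $aa,ab,ba,bb$. Each is used infinitely often, so their outputs contain only $a$ and $b$. Thus $\{a,b\}^*$ is a trap that the run enters. Assume henceforth that $N-1$ is simple.

For simple $m$, there is a unique special word $z_m$ of length $m$, and it has exactly two recurrent extensions. An *$m$-cut* is a late position at which an occurrence of $z_m$ ends. The first letter after an $m$-cut determines all letters up to the next one. The text between consecutive $m$-cuts is therefore one of two *blocks* $g(x)$ and $g(y)$, which begin with different letters. A tail of $s$ equals $g(\xi)$ for a word $\xi\in\{x,y\}^\omega$ that is not eventually periodic. Both $g$ and $\xi$ depend on $m$.

Any special word of length $m+1$ is a suffix of $z_mg(x)$ or $z_mg(y)$. If these two suffixes coincide, then $m+1$ is simple and the cuts are unchanged. If they differ, the suffix belonging to $c$ is special exactly when $c$ is special in $\xi$. At least one letter is special in $\xi$, which leaves two possibilities.

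- Both letters are special. Then $m+1$ is not simple.
- Only one is special, and we name it $x$. Every late $y$ is then followed by $x$. The number $m+1$ is simple, its cuts are the ends of the blocks $g(x)$, and its blocks are $g(x)$ and $g(y)g(x)$. We call this a *merge*.

***Images of cuts.*** Fix a simple $m\ge N-1$. Put $z=z_{N-1}$ and $k(c)=F(zg(c))$. A tail of $s$ equals $k(\xi)$, so $k(x)$ and $k(y)$ are not powers of a common word. Let $v$ be the longest common prefix of $k(x)^\omega$ and $k(y)^\omega$, which is therefore finite. Then

$$k(c)\,v=v\,k'(c)\qquad(c=x,y)$$

for nonempty words $k'(x)$ and $k'(y)$ with different first letters.

For an $m$-cut $i$, put $i^*=\psi(i)+|v|$. If a block $g(c)$ runs from cut $i$ to cut $j$, then the text from $i^*$ to $j^*$ is $k'(c)$.

It now suffices to find a simple $m\ge N-1$ such that

$$i^*\text{ is an }m\text{-cut for every late }m\text{-cut }i.\tag{1}$$

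Indeed, (1) gives $k'(c)=g(\theta(c))$ for nonempty words $\theta(c)$, so Lemma 6 applies. The memory at a late cut $i$, followed by $v$, consists of $z$ and the blocks from $i$ to $i^*$. It lies in the trap because its length tends to infinity. We prove (1) in two cases.

***Case 1: there is a largest simple $m$.*** For this $m$, both $x$ and $y$ are special in $\xi$. We show by induction on $l\le m$ that $i^*$ is an $l$-cut for every late $m$-cut $i$.

The last letter of $k'(c)$ is followed infinitely often by each of $k'(x)$ and $k'(y)$. It is therefore $z_1$, which settles $l=1$.

Suppose the statement holds for $l<m$. There is nothing to prove unless passing to $l+1$ is a merge. By induction, $k'(c)$ is a concatenation of blocks of level $l$. This factorization is unique because those blocks begin with different letters. Its last block is followed infinitely often by each of $k'(x)$ and $k'(y)$, and hence by both blocks of level $l$. It is thus the special block, and it ends at an $(l+1)$-cut.

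***Case 2: every $m$ is simple.*** There are infinitely many merges. Otherwise, for fixed blocks and arbitrarily large $m$, both $z_mg(x)$ and $z_mg(y)$ would end with $z_m$. This would force $g(x)g(y)=g(y)g(x)$, although the blocks begin with different letters.

For $m\ge N-1$, define the *gain* $\Delta(c)=|k(c)|-|g(c)|$. At least one gain is positive because the memory length tends to infinity. A merge replaces $(\Delta(x),\Delta(y))$ by $(\Delta(x),\Delta(x)+\Delta(y))$. If the gains have opposite signs both before and after a merge, the sum of their absolute values decreases. They are integers, so eventually neither is negative. Two possibilities remain.

*Both gains are positive at some level.* Then there are constants $\eta>0$ and $c_0$ such that $|F(u)|\ge(1+\eta)|u|-c_0$ for every recurrent word $u$. Choose $m\ge N-1$ so large that $|F(z_m)|\ge m$. The word $F(z_m)v$ ends at every late $i^*$. It is followed infinitely often by each of $k'(x)$ and $k'(y)$, so it is special. It therefore ends with $z_m$, which proves (1).

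*From some level $m$ on, every merge retains a block of gain zero.* At this level $\Delta(x)=0<\Delta(y)$. The later merges show that, for each $j$, every late $y$ in $\xi$ is followed by $x^j$. Thus a recurrent factor of $\xi$ contains at most one $y$, and $x^m$ is special in $\xi$.

It follows that $k'(x)^m$ is special in $s$ and ends with $z_m$. So $i^*$ is an $m$-cut whenever the late cut $i$ is preceded by $m$ blocks $g(x)$. Apply this to both ends of a late $x$ preceded by $x^m$, and to both ends of a late $yx^m$. We obtain

$$k'(x)=g(X),\qquad k'(yx^m)=g(Y),$$

where $Y$ and all powers of $X$ are recurrent in $\xi$.

Hence $X$ is a power of $x$, and $\Delta(x)=0$ gives $X=x$. The word $Y$ begins with $y$, because $k'(y)$ and $k'(x)$ begin differently. Thus $Y=yx^j$, and $\Delta(y)>0$ gives $j>m$. Cancelling $g(x)^m$ yields $k'(y)=g(yx^{j-m})$. Both $k'(x)$ and $k'(y)$ are now concatenations of blocks, so once one late $i^*$ is an $m$-cut, all subsequent ones are. This proves (1) and the theorem. ∎

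## 8 The boundary of universality

**Theorem 8.** *Allow arbitrary outputs, including empty ones, and let halting mean reaching a context without a rule. A universal Lag system with $V$ symbols and context length $N$ exists if and only if*

$$V\ge2,\qquad N\ge2,\qquad(V,N)\ne(2,2).$$

*The least number of rules in a universal Lag system is 5, 6 or 7.*

*Proof.* Theorem 4 covers $(2,3)$ and $(3,2)$. We can enlarge the alphabet by adding unused symbols. We can lengthen the context by ignoring its extra symbols, after padding the input with enough blank tape cells that the memory never becomes too short.

If $V=1$ or $(V,N)=(2,2)$, there are at most four rules, and Theorem 7 applies. If $N=1$, the run halts exactly when a letter without a rule can be reached from an input letter by repeatedly passing to a letter of its output. This is reachability in a finite graph. The bounds on the number of rules follow from Theorems 4 and 7. ∎

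Suppose now that stalling also counts as halting. Our universal systems remain universal, because they never stall. For decidability, delete the term $\mathcal R\cap\Sigma^{<N}$ from $\mathrm{Pre}$. The proof of Theorem 7 then goes through except when $N=1$ or the four contexts are $aa,ab,ba,bb$. The case $N=1$ is the halting problem for tag systems with deletion number 1, which is decidable (Wang, 1963). Under this convention, therefore, at least four rules are needed, and the classification holds at every pair other than $(2,2)$. We do not settle that pair.

## 9 Related work

Wang (1963) introduced Lag systems and proved them universal. The connection with decoding is due to Schuurmans et al. (2024). They also noted that systems whose outputs all have length one cannot be universal. Lewandowski et al. (2026) applied the verification method to further models, including untrained ones. We know of no earlier classification of Lag systems by alphabet size and context length.

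The closest analogues concern tag systems, which read one symbol and delete several. De Mol (2010) proved halting decidable for two symbols and deletion number 2. Neary (2015) proved universality for two symbols and a large deletion number. The idea of placing a whole program in one long output, and selecting its entries by an offset, comes from his construction. There the offset is a position modulo the deletion number. A Lag system deletes one symbol at a time and has no such position, so we use the relative ages of timers instead.

Rule 110 also has a binary table on windows of length three, but its universality proof uses an infinite periodic background (Cook, 2004). Read as a Lag system, it preserves the memory length and is not universal.

Countdown clocks that add to one another appear in the esoteric language *The Waterfall Model*, by ais523. That model has a fixed set of clocks and an arbitrary matrix of increments. The shifting device in Section 4 is the standard way to simulate a two-way cellular automaton by a one-way one. The numbers $a_i$ in Section 5 are a standard Sidon set.

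Section 7 uses the factor counting of Morse and Hedlund (1938), and its merges are the familiar evolution of Rauzy graphs (Arnoux and Rauzy, 1991). Conjugating a binary morphism so that its images begin differently is a technique from the binary Post correspondence problem (Ehrenfeucht et al., 1982; Halava et al., 2003).

## 10 Conclusion

With halting signalled by a context, extended autoregressive decoding becomes universal at two symbols and context length three, or at three symbols and context length two. Neither pair can be reduced. For a deterministic language model, a proof of universality therefore needs only eight correct responses: seven rules and a halt.

One of those responses is very long, and we have not tested whether an existing model can be prompted to produce it. Our constructions also do not determine the boundary when outputs must be short or nonempty.

Two questions remain within the setting studied here. The first is whether five or six rules suffice. The second is whether stalling is decidable for binary systems of context length two.
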